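# Critical spatial clusters without submodularity: approximation schemes with small slack for large-population gravity networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A population with herd immunity can still suffer a large outbreak if vaccination lapses in one contiguous region. Cadena, Marathe and Vullikanti asked for the connected region of $k$ block groups where a lapse causes the most infections. Their guarantees rely on submodularity, which this objective does not have in general.

We give approximation schemes that do not need submodularity. They apply to the large-population limit of gravity contact networks with herd immunity and polynomially bounded parameters, including Kleinberg's distance law with any fixed exponent. Our randomized algorithm returns a connected region of at most $(1+\varepsilon)k$ block groups. Its criticality is at least $1-\varepsilon$ times the optimum for size $k$ and a disease that is $1-\varepsilon$ times as transmissible. For fixed $\varepsilon$, the running time is $n^{1+o(1)}$ on a square grid of $n$ block groups, and quasi-polynomial on any planar map with hop distances.

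The main tool is a stability theorem for epidemics with an arbitrary positive symmetric contact matrix. We also show that, under standard complexity assumptions, no finite ratio is achievable if either all slack or the gravity assumption is dropped.

## KEYWORDS

Criticality, approximation schemes, gravity models, metric embeddings

## 1 INTRODUCTION

Statewide vaccination figures can hide local pockets that are large enough to sustain measles transmission. A health agency therefore needs to know where a fall in coverage would do the most harm. Cadena, Marathe and Vullikanti [7] call the expected number of extra infections the *criticality* of a region. They seek a connected region of at most $k$ block groups that maximizes it, either for given sources of infection (ECrit) or for the worst sources inside the region (MaxCrit).

Their approach treats criticality as a submodular function. However, two regions can each be harmless and together support an epidemic. This threshold effect is a central reason to worry about clusters, and submodularity rules it out. We optimize criticality with the threshold effect included.

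We use the model behind the small-world analysis in [7], in which contacts are random and become less likely with distance. We allow unequal populations and activity levels, and take the limit of many residents per block group. Throughout, the population initially has herd immunity and the parameters are polynomially bounded. Table 1 lists the guarantees.

**1. Approximation schemes for ECrit and MaxCrit.** We approximate both problems within $1-\varepsilon$, with $\varepsilon$ slack in the size of the region and in the transmissibility $\beta$ (Theorem 3). On a square grid the time is almost linear, although all $n^2$ pairs of block groups interact. The slack in $\beta$ is unnecessary for *separated* instances. In these, activity levels are equal, herd immunity holds locally with a margin, and every undervaccinated block group is supercritical by a margin.

**2. Stability of epidemics under random distortion.** Suppose contact rates are reduced by arbitrarily dependent random factors, each with expected logarithm at most $c_\varepsilon/\log\log n$. We prove that raising transmissibility by a factor $e^\varepsilon$ restores the attack rate of each block group, up to expected relative loss $4\varepsilon$ (Theorem 2). This holds for all positive symmetric contact matrices with polynomially bounded entries, however close the epidemic is to its threshold. It makes probabilistic metric embeddings applicable to this nonlinear objective.

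**3. Limits of approximation.** With no slack, deciding whether the optimum is positive is NP-hard. For arbitrary contact matrices, no constant slack is enough under the randomized Exponential Time Hypothesis (ETH) (Theorem 1).

**Table 1: Results for both objectives. $\mathrm{OPT}_\beta$ is the optimum for size $k$, and $\varepsilon$ and $C$ are fixed.**

| Map and contacts | Output size | Output criticality | Time |
|---|---|---|---|
| Square grid, gravity | $(1+\varepsilon)k$ | $(1-\varepsilon)\mathrm{OPT}_{(1-\varepsilon)\beta}$ | $n^{1+o(1)}$ |
| Planar, gravity | $(1+\varepsilon)k$ | $(1-\varepsilon)\mathrm{OPT}_{(1-\varepsilon)\beta}$ | Quasi-polynomial |
| Either, separated | $(1+\varepsilon)k$ | $(1-\varepsilon)\mathrm{OPT}_{\beta}$ | As above |
| Square grid, gravity | $k$ | Positive if $\mathrm{OPT}_\beta>0$ | NP-hard |
| Square grid, arbitrary | $Ck$ | Positive if $\mathrm{OPT}_{\beta/C}>0$ | Superpolynomial under randomized ETH |

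## 2 PRELIMINARIES

Let $H$ be the connected adjacency graph of a set $\mathcal R$ of $n$ block groups, and let $d$ be its hop distance. A *region* is a nonempty subset of $\mathcal R$. Block group $i$ normally has $\lceil Ns_i^0\rceil$ unvaccinated residents, and has $\lceil Ns_i^1\rceil$ if vaccination lapses there, where $s_i^1\ge s_i^0$. The vector $s(R)$ equals $s^1$ on $R$ and $s^0$ elsewhere.

Unvaccinated residents of $i$ and $j$ are joined independently with probability $\min(1,\beta K_{ij}/N)$, where $K$ is a positive symmetric matrix. An outbreak infects the components that contain its sources. In a *gravity instance*, the diagonal of $K$ is arbitrary, and
$$K_{ij}=w_iw_j\,\varphi(d(i,j))\qquad(i\ne j).$$
Here $w_i$ is an activity level. The function $\varphi:[1,\infty)\to(0,1]$ is nonincreasing, with $\varphi(1)=1$ and
$$\varphi(tx)\ge t^{-\alpha}\varphi(x)\qquad(t,x\ge1)\tag{1}$$
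for a fixed $\alpha>0$. Kleinberg's law [16] is $\varphi(x)=x^{-\alpha}$. Gravity models are also used to study measles [23].

We assume that $\beta$, $s_i^0$, $s_i^1$, $w_i$, $K_{ii}$ and the nonzero source probabilities below lie in $[n^{-c},n^c]$ for a fixed $c$. Hidden constants may depend on $c$, $\alpha$ and $\varepsilon$. Our algorithms count arithmetic operations and evaluations of $\varphi$, $\exp$ and $\log$ at unit cost.

Put $F(x)=1-e^{-x}$. For a positive symmetric matrix $K$ and a positive vector $s$, let $\rho(K,s)$ be the largest solution in $[0,1]^{\mathcal R}$ of
$$\rho_i=F(h_i),\qquad h_i=\sum_jK_{ij}s_j\rho_j.\tag{2}$$
We call $\rho_i$ the *attack rate* and $h_i$ the *force of infection*.

We use the following results of Bollobás, Janson and Riordan [6]. The vector $\rho(K,s)$ is nonzero exactly when $(K_{ij}s_j)$ has spectral radius greater than 1. As $N\to\infty$, the fraction of unvaccinated residents of $i$ in the largest component tends in probability to $\rho_i(\beta K,s)$. The second largest component has size $o(N)$ in probability.

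A *subsolution* is a vector $y\in[0,1]^{\mathcal R}$ with $y_i\le F(\sum_jK_{ij}s_jy_j)$ for all $i$. Write $\kappa(\cdot)$ for the ratio of the largest to the smallest entry of a positive vector or matrix. By concavity, $F(tx)\ge tF(x)$ for $t\in[0,1]$ and $x\ge0$.

**Lemma 2.1.** *Let $\rho=\rho(K,s)$.*

*(a) Every subsolution is at most $\rho$. Hence $\rho$ is monotone in $K$ and $s$.*

*(b) If $\rho\neq0$, then $h$ and $\rho$ are positive, and $\kappa(h),\kappa(\rho)\le\kappa(K)$.*

*(c) If $\rho\ne0$ and $0<\varepsilon\le1/2$, every entry of $\rho(e^\varepsilon K,s)$ is at least $\varepsilon/\kappa(K)$.*

*Proof.* Iterating the monotone map (2) from a subsolution gives an increasing sequence that converges to a solution. This proves (a). For (b), we have $h_i\le\kappa(K)h_j$, and concavity gives the same inequality for $\rho$.

For (c), by (b) it suffices to find a subsolution with an entry of at least $\varepsilon$. If $\rho$ has no such entry, rescale it to a vector $y$ with maximum $\varepsilon$. Since $F(x)\le x$, we have $y_i\le\sum_jK_{ij}s_jy_j$. Also $-\ln(1-y_i)\le y_i+y_i^2\le e^\varepsilon y_i$. Thus $y$ is a subsolution for $e^\varepsilon K$. □

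### 2.1 Criticality and Problem Formulations

We assume *herd immunity*: $\rho(\beta K,s^0)=0$. The expected baseline outbreak is then $o(N)$.

There is a fixed number $b\ge1$ of sources, each an independently chosen unvaccinated resident of its block group. For ECrit, their block groups are drawn independently from a given distribution $\sigma$. For MaxCrit, they are placed in the worst block group of $R$. With $\rho=\rho(\beta K,s(R))$, define
$$Z=\sum_is_i(R)\rho_i,\qquad Y=\begin{cases}\sum_i\sigma_i\rho_i&\text{for ECrit},\\ \max_{i\in R}\rho_i&\text{for MaxCrit}.\end{cases}$$
By the results of [6] above, the expected number of extra infections, divided by $N$, converges to
$$\mathrm{crit}_\beta(R)=g(Y)\,Z,\qquad g(y)=1-(1-y)^b.$$
The two factors are the probability and the size of a major outbreak. Criticality is monotone in $R$ and $\beta$. Since $g$ is concave, $g(ty)\ge tg(y)$ for $t\in[0,1]$.

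**Problem 1 (ECrit and MaxCrit).** *Find a connected region of at most $k$ block groups that maximizes $\mathrm{crit}_\beta$. The maximum is denoted $\mathrm{OPT}_\beta$.*

## 3 KEY PROPERTIES OF CRITICALITY

We first show why slack and spatial structure are needed. We then prove the stability property on which the algorithm rests.

### 3.1 Complexity

**Theorem 1.** *The following hold for both objectives on square grids, with herd immunity and polynomially bounded parameters.*

*(a) For gravity instances with $\varphi(x)=x^{-3}$, deciding whether $\mathrm{OPT}_\beta>0$ is NP-hard. So is finding a feasible region of positive criticality when one exists.*

*(b) Fix $C\ge1$ and allow any positive symmetric $K$. Under randomized ETH, no polynomial-time algorithm finds a region $R$ with $|R|\le Ck$ and $\mathrm{crit}_\beta(R)>0$ whenever $\mathrm{OPT}_{\beta/C}>0$.*

*Proof.* Let $\lambda(R)$ be the largest eigenvalue of $(\sqrt{s_i}K_{ij}\sqrt{s_j})$ for $s=s(R)$. Criticality is positive exactly when $\beta\lambda(R)>1$.

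(a) The rectilinear Steiner tree problem is strongly NP-hard [12]. So it is NP-hard to decide whether a set $Q$ of at least two grid cells lies in a connected region of size at most $k$.

Set $w_i=K_{ii}=1$, and let $\lambda\le n$ be the largest eigenvalue of the principal submatrix $K[Q]$. For $i\in Q$, let $\lambda'$ be that of $K[Q\setminus\{i\}]$, with nonnegative unit eigenvector $u$. Restricting the quadratic form to the span of $u$ and the $i$th coordinate vector gives a matrix $\left(\begin{smallmatrix}\lambda'&z\\z&1\end{smallmatrix}\right)$ with $z\ge n^{-3}$. Therefore $(\lambda-\lambda')(\lambda-1)\ge z^2$, and $\lambda-\lambda'\ge\Delta:=n^{-7}$.

Let $s_i^1=1$ on $Q$, and set all other entries of $s^0$ and $s^1$ to $(\Delta/4n)^2$. These entries change the largest eigenvalue by at most $\Delta/4$. Hence $\lambda(R)\ge\lambda$ if $Q\subseteq R$, and $\lambda(R)\le\lambda-3\Delta/4$ otherwise, including at baseline. Compute a rational $\beta$ with $1/\beta\in[\lambda-\Delta/2,\lambda-\Delta/4]$. A region then has positive criticality exactly when it contains $Q$.

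(b) Manurangsi [20] gives a function $\delta=\delta(v)\to0$ for which the following task is ETH-hard. Given a graph on $v$ vertices and an integer $t$, distinguish the case that it has a $t$-clique from the case that every $t$ vertices span at most $\delta\binom t2$ edges. We may assume $t\ge\delta^{-1/2}$, since otherwise the graph has no edges in the second case.

Take a $v\times v$ grid with one row per vertex. Let $K_{ij}=1$ if the rows of $i$ and $j$ are adjacent in the graph, and $K_{ij}=1/v$ otherwise. Put
$$s_i^0=v^{-3},\qquad s_i^1=v^{-1},\qquad k=(t+1)v,\qquad\beta=2C/(t-1).$$
Herd immunity holds for large $v$. The rows of a $t$-clique, together with one column, form a feasible region with $\lambda(R)\ge t-1$. Thus $\mathrm{OPT}_{\beta/C}>0$ in the first case.

Now let $|R|\le Ck$, and let $x_a\le1$ be the sum of $s(R)$ over row $a$. Then $\sum_ax_a=O(t)$, and
$$\lambda(R)^2\le\Phi(R):=\sum_{i,j}K_{ij}^2s_i(R)s_j(R)\le1+\sum_{a\sim a'}x_ax_{a'},$$
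where the last sum is over ordered adjacent pairs. In the second case, averaging shows that a vertex set $U$ contains at most $\delta\max(|U|,t)^2$ such pairs. Include each $a$ in $U$ independently with probability $x_a$, and take expectations. This gives $\beta^2\Phi(R)=O(\delta+t^{-2})<1$. Evaluating $\Phi$ on the output would therefore distinguish the two cases. □

### 3.2 Failure of submodularity

**Observation 1.** *Neither objective is submodular.*

Take two adjacent block groups with $\beta K_{ij}s_j^1=0.6$ for all $i,j$, and with $s^0$ sufficiently small. Each has criticality zero alone. Together they give spectral radius $1.2$ and positive criticality.

The failure also occurs in finite networks, contrary to Lemma 3.1 of [7]. Take a path $u,v,z$ with source $u$, where $v$ and $z$ are vaccinated. A lapse at $v$ adds one infection, a lapse at $z$ adds none, and a lapse at both adds two.

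### 3.3 Stability under random distortion

A probabilistic embedding preserves each contact rate on average, but may almost erase some rates. A single weakened link can matter greatly to a distant block group. The next theorem controls this effect.

**Theorem 2.** *Let $K$ be a positive symmetric $n\times n$ matrix and $s$ a positive vector. Let $0<\varepsilon\le1/2$, let $\Lambda\ge\max\{1,\ln(n\,\kappa(K)^2\kappa(s))\}$, and put*
$$\eta=\frac{\varepsilon^2}{2\log_2(8\Lambda/\varepsilon^5)}.\tag{3}$$
*Let $K'$ be a random symmetric matrix with $0<K'_{ij}\le K_{ij}$ and $\mathbb E\ln(K_{ij}/K'_{ij})\le\eta$ for all $i,j$. Its entries may be dependent. Then $\rho=\rho(K,s)$ and $\rho'=\rho(e^\varepsilon K',s)$ satisfy*
$$\mathbb E\,(\rho_o-\rho'_o)^+\le4\varepsilon\rho_o\qquad\text{for every }o.$$

*Proof.* Assume $\rho\ne0$ and fix $o$. We trace infections backwards using the Markov chain
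$$P_{ij}=K_{ij}s_j\rho_j/h_i.\tag{4}$$
It is reversible with respect to the distribution $\pi_i\propto s_i\rho_ih_i$. By Lemma 2.1(b), $\pi_o\ge e^{-\Lambda}$.

Put $c_{ij}=K'_{ij}/K_{ij}$. Let $t$ be the largest solution in $[0,1]^{\mathcal R}$ of
$$t_i=\min\Big\{1,\ e^\varepsilon\sum_jP_{ij}c_{ij}t_j\Big\}.\tag{5}$$
As in Lemma 2.1(a), $t$ dominates every nonnegative vector that satisfies (5) with $\le$. Moreover,
$$F\Big(e^\varepsilon\sum_jK'_{ij}s_jt_j\rho_j\Big)\ge F(t_ih_i)\ge t_i\rho_i.$$
So $\rho'_i\ge t_i\rho_i$ for all $i$, and it suffices to prove $\mathbb E(1-t_o)\le4\varepsilon$.

The proof has three parts. The chain started at $o$ soon reaches a nearly reversible distribution. The distorted epidemic sustains itself on most of that distribution. Finally, it travels from there to $o$ with little loss.

*(1) A nearly reversible distribution.* Let $a=\varepsilon^4/\Lambda$, let $\delta_o$ be the point mass at $o$, and set
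$$\mu=\sum_{l\ge0}a(1-a)^l\,\delta_oP^l,\qquad Q_{ij}=\mu_iP_{ij},\qquad f_i=\mu_i/\pi_i.$$
Then $\mu-\mu P=\frac a{1-a}(\delta_o-\mu)$, and reversibility gives $Q_{ij}/Q_{ji}=f_i/f_j$. Hence
$$\sum_{i,j}(Q_{ij}-Q_{ji})\ln\frac{Q_{ij}}{Q_{ji}}=2\sum_i(\mu-\mu P)_i\ln f_i=\frac{2a}{1-a}\Big(\ln f_o-\sum_i\mu_i\ln f_i\Big)\le4\varepsilon^4.$$
The last step uses $\ln f_o\le\Lambda$ and the nonnegativity of relative entropy.

For positive $x,y$ we have $(x-y)^2\le\frac{x+y}2(x-y)\ln\frac xy$. Cauchy–Schwarz now gives $\sum_{i,j}|Q_{ij}-Q_{ji}|\le2\varepsilon^2$, that is,
$$\sum_{i,j}\min(Q_{ij},Q_{ji})\ge1-\varepsilon^2.\tag{6}$$

*(2) The epidemic survives on most of $\mu$.* Define the symmetric matrix $W_{ij}=c_{ij}\min(Q_{ij},Q_{ji})$, and put $\Delta=1-\sum_{i,j}W_{ij}$. By (6) and $1-c_{ij}\le\ln(1/c_{ij})$, we have $\mathbb E\Delta\le\varepsilon^2+\eta$.

Let $u$ maximize
$$J(u)=e^\varepsilon\sum_{i,j}W_{ij}u_iu_j-\sum_i\mu_iu_i^2$$
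over $[0,1]^{\mathcal R}$. If $u_i>0$, the $i$th partial derivative is nonnegative. So for every $i$,
$$\mu_iu_i\le e^\varepsilon\sum_jW_{ij}u_j\le\mu_ie^\varepsilon\sum_jP_{ij}c_{ij}u_j,$$
which implies $u\le t$.

Row $i$ of $W$ sums to at most $\mu_i$. Using $u_iu_j\le(u_i^2+u_j^2)/2$, we obtain
$$e^\varepsilon(1-\Delta)-1=J(\mathbf 1)\le J(u)\le(e^\varepsilon-1)\sum_i\mu_iu_i^2\le(e^\varepsilon-1)\sum_i\mu_it_i.$$
Consequently,
$$\mathbb E\sum_i\mu_i(1-t_i)\le\frac{\mathbb E\Delta}{1-e^{-\varepsilon}}\le2\varepsilon+\frac{2\eta}\varepsilon.\tag{7}$$

*(3) From $\mu$ to $o$.* Run the chain $X_0,X_1,\ldots$ independently of $K'$. Write $\mathbf E_i$ for expectation over the chain alone, started at $i$. Put
$$\Pi_l=\prod_{j=1}^le^\varepsilon c_{X_{j-1}X_j},\qquad\Pi_0=1.$$
For every $i$ and $l\ge0$,
$$t_i\ge\mathbf E_i\min\{\Pi_0,\ldots,\Pi_{l-1},\ \Pi_l\,t_{X_l}\}.\tag{8}$$
This is an equality for $l=0$. For the induction step, substitute (8) into (5) and apply Jensen's inequality to $x\mapsto\min(1,x)$.

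Let $L$ be the power of two in $[\Lambda/\varepsilon^5,2\Lambda/\varepsilon^5)$. Given $K'$, let $p$ be the probability that the chain from $o$ has $\Pi_l<1$ for some $l\le L$. By (8),
$$1-t_o\le p+\mathbf E_o(1-t_{X_l})\qquad(l\le L).$$
Average over $l$ with weights $a(1-a)^l$, using $1-t_o\le1$ when $l>L$. Those terms have total weight at most $e^{-aL}\le\varepsilon$. Thus
$$1-t_o\le p+\varepsilon+\sum_i\mu_i(1-t_i).\tag{9}$$

Suppose $\Pi_l<1$, where $2^{j-1}<l\le2^j$. Then the sum of $\ln(1/c)$ over the first $2^j$ steps exceeds $\varepsilon2^{j-1}$. Over both the chain and $K'$, this sum has mean at most $\eta2^j$. Markov's inequality and a union bound over $j=0,\ldots,\log_2L$ give
$$\mathbb Ep\le\frac{2\eta}\varepsilon(1+\log_2L).$$
Combining this with (3), (7) and (9),
$$\mathbb E(1-t_o)\le3\varepsilon+\frac{2\eta}\varepsilon(2+\log_2L)\le4\varepsilon.\qquad\square$$

For our instances, a single $\Lambda=O(\log n)$ works for all regions, so $1/\eta=O(\log\log n)$. This slow growth is essential to the running time, because our tables have size exponential in a power of $1/\eta$.

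### 3.4 Sensitivity to transmissibility

Fix $\theta\in(0,1/2]$. A gravity instance is *$\theta$-separated* if, for all $i$,
$$w_i=1,\qquad\sum_j\beta K_{ij}s_j^0\le1-\theta,\qquad\beta K_{ii}s_i^1\ge1+\theta.$$
The last condition is a large-population analogue of the assumption in [7] that infection spreads through any undervaccinated cluster it enters.

**Lemma 3.1.** *There is a constant $A=A(\alpha,\theta)$ such that, in a $\theta$-separated instance, $\mathrm{crit}_{e^{-\varepsilon}\beta}(R)\ge e^{-A\varepsilon}\mathrm{crit}_\beta(R)$ for every region $R$ and every $0<\varepsilon\le1/A$.*

*Proof.* Define $\rho$, $h$ and $P$ by (2) and (4) for $\beta K$ and $s=s(R)$. For $i\in R$, the vector with $\theta$ at $i$ and zeros elsewhere is a subsolution. Hence $h_i\ge\rho_i\ge\theta$ on $R$.

We next show that a block group $i\notin R$ receives a constant share of its force directly from $R$. Let $B_{ij}=\beta K_{ij}s_j^0$, whose row sums are at most $1-\theta$. Repeatedly substituting $\rho\le h$ outside $R$ gives
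$$h_i\le\sum_{j\in R}\beta s_j\rho_j\sum_{l\ge0}(B^lK)_{ij}.$$
The entry $(B^lK)_{ij}$ is a sum over sequences of $l+1$ hops from $i$ to $j\neq i$. Some hop has length at least $d(i,j)/(l+1)$. By (1), its entry of $K$ is at most $(l+1)^\alpha K_{ij}$.

Fix the position of that hop, and sum the remaining factors along the two parts of the sequence, one starting at $i$ and one at $j$. By symmetry of $K$, they contribute at most $(1-\theta)^l$. With $C=\sum_{l\ge0}(l+1)^{\alpha+1}(1-\theta)^l$, we conclude that
$$\sum_{j\in R}P_{ij}\ge1/C\qquad(i\notin R).\tag{10}$$

Define $\zeta$ by $1-\zeta=1/(1+\theta/4)$. For $x\ge\theta/2$ we have $xF'(x)/F(x)=x/(e^x-1)\le1-\zeta$. Therefore
$$F(zh_i)\ge z^{1-\zeta}\rho_i\qquad(i\in R,\ \tfrac12\le z\le1).\tag{11}$$

Let $a=(1+C)/\zeta$ and $A=2(1+a+C)$. Set $t_i=e^{-a\varepsilon}$ on $R$ and $t_i=e^{-(a+C)\varepsilon}$ elsewhere. At transmissibility $e^{-\varepsilon}\beta$, the vector $(t_j\rho_j)$ exerts force $z_ih_i$ on $i$, where $z_i=e^{-\varepsilon}(Pt)_i$.

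Outside $R$, Jensen's inequality and (10) give $z_i\ge t_i$. On $R$, we have $z_i\ge e^{-(1+\zeta)a\varepsilon}\ge1/2$, and so $z_i^{1-\zeta}\ge t_i$. By concavity and (11), $(t_j\rho_j)$ is a subsolution. Both $Y$ and $Z$ therefore retain a fraction $e^{-(a+C)\varepsilon}$ of their values. □

## 4 PROPOSED METHODS

### 4.1 Algorithm ApproxCrit

The algorithm has three ingredients, which Algorithm 1 puts together. We describe them for an accuracy parameter $\varepsilon\le1/100$, with $\eta$ given by (3).

**(1) Decompositions.** We compress both the contacts and the connectivity constraint. A *decomposition* consists of the following.

- A host graph $\hat H$ with positive integer edge lengths, whose vertices include $\mathcal R$. Any connected subgraph $T$ of length $\ell$ can be converted into a connected region $\hat R(T)\supseteq V(T)\cap\mathcal R$ of size at most $\ell+1$.
- A rooted tree of depth at most $D$, with at most four children per node, whose leaves are the host vertices. Let $V_x$ be the set of leaves below node $x$.
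- A partition of each $V_x\cap\mathcal R$ into at most $q$ *classes*. Each class of a child lies in a class of its parent. Classes of different nodes are regarded as distinct.
- A symmetric matrix $K'$ with $n^{-O(1)}\le K'_{ij}\le K_{ij}$ and $K'_{ii}=K_{ii}$. For classes $C,C'$ of two siblings, there is a number $\psi(C,C')$ such that $K'_{ij}=w_iw_j\psi(C,C')$ for all $i\in C$ and $j\in C'$.
- An *owner* for each host edge, chosen from its two ends, and a list of *allowed boundaries* for each node.

For a subgraph $T$ and a vertex set $U$, let $T_U$ consist of the vertices of $T$ in $U$ and the edges of $T$ they own, with their ends. The *boundary* of $T$ at $x$ is the set of vertices shared by $T_{V_x}$ and $T_{V(\hat H)\setminus V_x}$. We call $T$ *light* if its boundary at every node is allowed.

The *signature* of $T$ at $x$ records the boundary, its partition by the components of $T_{V_x}$, and whether $T_{V_x}$ is empty. Let $S$ bound both the number of signatures with allowed boundary at a node and the number of subsets of the edges owned by a vertex.

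**Lemma 4.1.** *For a gravity instance on a planar map, one can sample a decomposition with the following properties.*

*(A) $\mathbb E\ln(K_{ij}/K'_{ij})\le\eta$ for all $i,j$.*

*(B) For each connected region $R$ with $|R|\le k$, with probability at least $9/10$ some light connected subgraph of length at most $(1+\varepsilon)(k-1)$ contains $R$.*

*The parameters $D$, $q$ and $\log S$ are polylogarithmic in $n$, and sampling and conversion take quasi-polynomial time. On a square grid, $D=O(\log n)$, $q=O((\log\log n)^4)$ and $S=(\log n)^{O(1)}$, and they take time $n(\log n)^{O(1)}$. In both cases the tree has $O(n)$ nodes.*

Sections 4.2 and 4.3 prove this lemma.

**(2) Certificates.** By Lemma 2.1(a), a subsolution certifies that an outbreak is large. We arrange for this certificate to be checked locally on the tree.

Put $\tau=\varepsilon/(2D+2)$. Let $\Gamma$ consist of zero and the integer powers of $e^\tau$ in $[n^{-c_1},n^{c_1}]$, for a sufficiently large constant $c_1$. Thus $|\Gamma|=O(D\log n)$.

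A *certificate* specifies a nonempty light connected subgraph $T$ of length at most $(1+\varepsilon)(k-1)$, a set $R\subseteq V(T)\cap\mathcal R$, and the following numbers from $\Gamma$:

- an attack rate $y_i$ for each block group;
- an infectious mass $M_C$ and an incoming force $G_C$ for each class;
- totals $Y_x$ and $Z_x$ for each node.

With $s=s(R)$, these must satisfy three conditions.

**(C1)** At a leaf $i\in\mathcal R$, whose only class is $C=\{i\}$,
$$y_i\le F\big(\beta(K_{ii}s_iy_i+w_iG_C)\big),\qquad M_C\le w_is_iy_i,\qquad Z_i\le s_iy_i.$$
Also $Y_i\le\sigma_iy_i$ for ECrit, and $Y_i\le y_i\mathbf 1[i\in R]$ for MaxCrit. At other leaves both totals are zero.

**(C2)** At an internal node $x$, each $M_C$ is at most the sum of the masses of the children's classes inside $C$. Each of $Y_x,Z_x$ is at most the sum of the children's values. For $Y_x$ in MaxCrit, the maximum replaces the sum.

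**(C3)** At the root, every $G_C$ is zero. If a class $C$ of another node lies in the class $C^+$ of its parent, then
$$G_C\le G_{C^+}+\sum_{C'}\psi(C,C')M_{C'},$$
where $C'$ ranges over the classes of the node's siblings.

The *value* of the certificate is $g(Y_{\rm root})Z_{\rm root}$.

**(3) Dynamic programming.** A state at $x$ consists of a signature, the totals $Y_x,Z_x$, and the numbers $M_C,G_C$ for the classes of $x$. For each state we store the least total length of edges owned by $V_x$ in a consistent partial solution.

At a leaf, we enumerate its membership in $T$ and $R$, its chosen edges, and $y_i$, and check (C1). At an internal node, we enumerate the children's states and check (C2) and (C3).

Signatures combine as in the usual Steiner tree dynamic program. We merge components that share a boundary vertex, and restrict the resulting partition to the parent's boundary, which must lie in the union of the children's boundaries. A component with no boundary vertex must be the only component, and may later be combined only with empty parts. At the root we require one such component, zero incoming forces, and total length at most $(1+\varepsilon)(k-1)$.

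Every certificate gives a consistent choice of states. Conversely, every consistent choice gives a connected subgraph within the length bound and numbers satisfying (C1)–(C3). The running time is
$$n\,\big(S\,|\Gamma|^{2q+2}\big)^{O(1)}.\tag{12}$$

**Algorithm 1** ApproxCrit

1. Compute $\eta$ from (3), with $\Lambda=O(\log n)$ valid for all regions.
2. Repeat $O(\log n)$ times independently:
   - Sample a decomposition using Lemma 4.1.
   - Run the dynamic program, and record a solution of largest value.
3. Return $\hat R(T)$ for the best recorded solution.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Consider ECrit or MaxCrit on a gravity instance as in Section 2, with $H$ planar. ApproxCrit, run with accuracy $\varepsilon/100$, returns a connected region $\hat R$ with $|\hat R|\le(1+\varepsilon)k$. With probability at least $1-1/n$,*
$$\mathrm{crit}_\beta(\hat R)\ge(1-\varepsilon)\,\mathrm{OPT}_{(1-\varepsilon)\beta}.$$
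*The running time is $\exp((\log n)^{O(1)})$. If $H$ is a square grid, it is $n\exp(O((\log\log n)^5))=n^{1+o(1)}$.*

*For $\theta$-separated instances with fixed $\theta$, a smaller constant accuracy gives the same guarantees with $\mathrm{OPT}_\beta$ on the right-hand side.*

*Proof.* The size bound follows from the length bound on $T$. The running times follow from (12) and Lemma 4.1. In the rest of the proof, $\varepsilon$ denotes the accuracy used by the algorithm.

*The recorded value never exceeds the criticality of the output.* By (C1) and (C2), $M_C\le\sum_{j\in C}w_js_jy_j$. Expand (C3) from leaf $i$ to the root. Each $j\ne i$ appears exactly once, at its lowest common ancestor with $i$. Hence
$$w_iG_{\{i\}}\le\sum_{j\ne i}K'_{ij}s_jy_j\le\sum_{j\ne i}K_{ij}s_jy_j.$$
So $y$ is a subsolution for $\beta K$ and $s(R)$. Since $R\subseteq\hat R(T)$, the value is at most $\mathrm{crit}_\beta(\hat R(T))$.

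*A good certificate exists with probability at least $7/10$.* Let $R^*$ be optimal at transmissibility $e^{-3\varepsilon}\beta$, with objective $g(Y^*)Z^*$. We may assume this is positive. Put $s=s(R^*)$ and
$$\rho'=\rho(e^{-2\varepsilon}\beta K',s),\qquad y^*=\rho(e^{-\varepsilon}\beta K',s).$$

Apply Theorem 2 to $e^{-3\varepsilon}\beta K$ and $e^{-3\varepsilon}\beta K'$. By Markov's inequality, the total $Z$ computed from $\rho'$ is at least $(1-40\varepsilon)Z^*$ with probability at least $9/10$. The same holds for $Y$. For MaxCrit, we use here a fixed block group attaining $Y^*$.

With probability at least $7/10$, both bounds hold and (B) provides a subgraph $T$ containing $R^*$. Assume this happens. Then $y^*\ge\rho'\ne0$, and Lemma 2.1(c) gives $y_i^*\ge n^{-O(1)}$ for all $i$.

Take $R=R^*$ and round $y^*$ down to $\Gamma$ to obtain $y$. Going up the tree, give each $M$, $Y$ and $Z$ its largest permitted value in $\Gamma$. Going down, do the same for $G$.

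All nonzero quantities lie between $n^{-O(1)}$ and $n^{O(1)}$, so each rounding loses a factor of at most $e^\tau$. Each contribution is rounded at most $2D+2$ times, for a total factor of at most $e^\varepsilon$. Therefore
$$\beta(K_{ii}s_iy_i+w_iG_{\{i\}})\ge e^{-\varepsilon}\beta\sum_jK'_{ij}s_jy_j^*.$$
Applying $F$ to the right-hand side gives $y_i^*\ge y_i$, so (C1) holds. The resulting certificate has value at least
$$e^{-2\varepsilon}(1-40\varepsilon)^2g(Y^*)Z^*\ge(1-82\varepsilon)\,\mathrm{OPT}_{e^{-3\varepsilon}\beta}.$$

The repetitions reduce the failure probability to $1/n$, and rescaling $\varepsilon$ proves the main claim. The claim for separated instances follows from Lemma 3.1. □

### 4.2 Decomposing a square grid

*Proof of Lemma 4.1 for grids.* Let $D$ be least with $2^{D-1}\ge\sqrt n$. The host is the grid on $\{0,\ldots,2^D-1\}^2$ with unit edge lengths. Place $H$ inside it at an offset chosen uniformly from $\{0,\ldots,2^{D-1}-1\}^2$. The tree is the quadtree of aligned dyadic squares, and each edge is owned by its left or lower end.

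To obtain $\hat R(T)$, move each vertex of $T$ to its nearest cell of $H$. This preserves connectivity and does not increase the number of vertices.

*Property (A).* Let $m$ be the least power of two with $m\ge\max\{1,(14\alpha/\eta)^2\}$. Divide each square of side $2^l$ into aligned subsquares of side $\max(1,2^l/m)$. Their nonempty intersections with $\mathcal R$ are its classes. Thus we can take $q=m^2=O((\log\log n)^4)$.

For $i\ne j$, consider the sibling squares that contain them, say of side $2^l$. Let $d'(i,j)$ be the largest grid distance between the subsquares containing $i$ and $j$. Put $K'_{ij}=w_iw_j\varphi(d'(i,j))$.

Writing $d=d(i,j)$, we have $d\le d'\le d+4\cdot2^l/m$. The two cells lie in different squares of side $2^l$ with probability at most $\min(1,d/2^l)$. Since $\ln(1+x)\le\sqrt x$,
$$\mathbb E\ln\frac{d'}d\le\frac2{\sqrt m}\sum_l\min\Big\{\sqrt{2^l/d},\sqrt{d/2^l}\Big\}\le\frac{14}{\sqrt m}.$$
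Now (1) gives (A).

*Allowed boundaries.* Let $r=\lceil40/\varepsilon\rceil$, and let $p$ be the least power of two with $p\ge40D/\varepsilon$. On a side of a square of side $2^j$, the *portals* are the first position, the last position, and the multiples of $\max(1,2^j/p)$.

The boundary of a subgraph at a square is determined by its edges that cross the sides. We allow the boundaries that arise from at most $r+2$ crossings per side, all at portals. Then $S=(pr)^{O(r)}=(\log n)^{O(1)}$.

*Property (B).* The case $|R|=1$ is immediate. Otherwise let $T_0$ be a spanning tree of $R$.

The line between columns $z-1$ and $z$ has *level* $l$ if $2^l$ is the largest power of two dividing $z$. Horizontal lines are treated in the same way. For a fixed line of $H$, the random offset gives
$$\Pr(2^l\ge x)\le1/x\quad(x>0),\qquad\mathbb E\,2^l\le D.\tag{13}$$

Split each vertical line of level $l$ into aligned segments of length $2^l$. In each segment, divide the crossing edges of $T_0$ into maximal groups whose consecutive gaps are at most $2^l/r$. There are at most $r$ groups in a segment.

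For each group, round its lowest row down to a multiple $z_0$ of $\max(1,2^l/p)$. Replace the group by one crossing edge in row $z_0$ and two vertical paths. These run along the two sides of the line, from row $z_0$ to the group's highest row.

Do the same for horizontal lines, always referring to the original edges of $T_0$. Let $T$ be the union of all replacements. Each replacement is connected and contains the ends of the edges it replaces. So $T$ is connected and contains $R$.

A gap of length $x$ between consecutive crossings lies inside a group only if $2^l\ge rx$. By (13), it contributes at most $2/r$ to the expected length of the paths. Rounding to $z_0$ contributes at most $2D/p$ in expectation per original edge. The paths thus have expected total length at most
$$2(k-1)(1/r+D/p)\le\varepsilon(k-1)/10.$$
There are at most $k-1$ other edges, so Markov's inequality gives the required length bound.

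It remains to check that $T$ is light. Consider a vertical side of a square of side $2^j$, not on the outer border of the host. It lies in one segment of a line of level $l\ge j$. The replacements for that line cross it at most $r$ times, all at portals.

Any other crossing belongs to a path beside a horizontal line, say of level $l'$. This path stays within an aligned segment of length $2^{l'}$, so $l'>l\ge j$. Its row is therefore congruent to $0$ or $-1$ modulo $2^j$, and it crosses at the first or last position. This gives at most two further crossings. Horizontal sides are symmetric. □

### 4.3 Decomposing a planar map

We use two known results.

**Embedding** ([11, Theorem 1.1]; see also [9, Theorem 1.2 and Section 4]). Given a connected unweighted planar graph and $\delta\in(0,1)$, one can sample in polynomial time a weighted graph $\hat H$ of treewidth $(\log n/\delta)^{O(1)}$ with $d_{\hat H}\ge d$ and $\mathbb E\,d_{\hat H}(i,j)\le(1+\delta)d(i,j)$ for all $i,j$. These constructions keep the vertex set unchanged, and each host edge $ij$ may be given length $d(i,j)$.

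**Balls** ([10]; see [18, Theorem 1]). The family of all balls in a planar graph has VC-dimension at most 4. The dual family then has VC-dimension less than 32 [3]. By the Sauer–Shelah lemma, the vertices have $O(M^{31})$ distinct membership patterns in any $M$ balls.

*Proof of Lemma 4.1 for planar maps.* Sample $\hat H$ with $\delta=\min\{\varepsilon/10,\eta/(2\alpha)\}$. To obtain $\hat R(T)$, replace each host edge by a shortest path in $H$.

By recursively removing balanced separators, compute in quasi-polynomial time an elimination tree of $\hat H$ of polylogarithmic depth. This is a rooted tree on $\mathcal R$ in which every host edge joins a vertex to one of its ancestors. The descendant owns the edge.

Build the decomposition tree from the bottom up. For each vertex $v$, use a balanced binary tree to combine the leaf $v$ with the trees already built for its children. For the leaf $v$ and every internal node $x$ created in this step, let $B_x$ consist of $v$ and its ancestors in the elimination tree. The depth $D$ is polylogarithmic, and the sets $B_x$ grow along downward paths.

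*Property (B).* The set $V_x$ is a union of whole subtrees below $v$, possibly together with $v$. So the boundary of any subgraph at $x$ lies in $B_x$. We allow all subsets of $B_x$. Then every subgraph is light, and $\log S$ is polylogarithmic.

Replace each edge of a spanning tree of $R$ by a shortest host path. The sum of the increases in length is nonnegative and has mean at most $\delta(k-1)$. Markov's inequality gives (B).

*Property (A).* Let $d^+$ be $d$ with each positive value rounded up to a power of $1+\delta$. Put two vertices of $V_x$ in the same class if they have the same $d^+$-distance to every vertex of $B_x$. These partitions become finer down the tree. A class is determined by membership in $O(|B_x|\log n/\delta)$ balls of $H$, so $q$ is polylogarithmic.

For $i$ and $j$ below different children of $x$, define
$$d'(i,j)=\min_{z\in B_x}\big(d^+(i,z)+d^+(j,z)\big),\qquad K'_{ij}=w_iw_j\varphi(d'(i,j)).$$
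The value $d'(i,j)$ depends only on the two classes, and is $O(n)$. Every host path from $i$ to $j$ meets $B_x$, so
$$d(i,j)\le d'(i,j)\le(1+\delta)\,d_{\hat H}(i,j).$$
By Jensen's inequality, $\mathbb E\ln(d'/d)\le2\delta$. Now (1) gives (A). □

## 5 RELATED WORK

The two criticality problems are due to Cadena, Marathe and Vullikanti [7]. They state a constant ratio for ECrit using $O(k)$ block groups and an $\Omega(k^{-1/3})$ ratio for MaxCrit, with running times exponential in $k$. Their problems take a finite contact network as input. Ours average over a random network and take a large-population limit, so the guarantees are not formally comparable.

For submodular objectives, connected maximization was studied by Kuo, Lin and Tsai [17] and more recently by Cervenjak et al. [8]. A recent preprint gives a polynomial-time logarithmic approximation for submodular orienteering [14]. By Observation 1, these guarantees do not apply to criticality. Sheldon et al. [22] study a related non-submodular problem, adding nodes to enlarge a cascade, using sampling and integer programming. Work on epidemic control, such as [4, 21], optimizes in the opposite direction. We know of no earlier approximation scheme for criticality in gravity networks.

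The closest predecessor of Theorem 2 that we know is the stability theorem for giant components in [6]. It bounds the additive change in the giant component, with a tolerance that depends on the kernel. Theorem 2 bounds the relative loss at each block group, with an explicit tolerance that does not depend on the distance to the threshold. In its proof, $\mu$ is a personalized PageRank vector, as used for local partitioning in [1]. The use of entropy to obtain approximate stationarity is also familiar; see [5].

The algorithm builds on several established ideas. Shifted quadtrees and portals come from Arora [2], and grouping nearby crossings is related to the patching in [15]. The upward masses and downward forces follow the fast multipole method [13]. The planar construction uses the embeddings of [9, 11], and counts distance patterns by VC-dimension in the spirit of [18, 19].

## 6 CONCLUSIONS

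Threshold effects make criticality non-submodular, and rule out any finite approximation ratio for the exact problem unless P = NP. In large-population gravity networks, arbitrarily small slack in size and transmissibility is enough for near-optimal solutions. These can be found in almost linear time on square grids and in quasi-polynomial time on planar maps. The reason is that a slight increase in transmissibility compensates for a random geometric compression of the contact rates.

The results are theoretical: the dependence on $\varepsilon$ is very large, and we have not implemented the algorithm. It remains open whether the size bound can be met exactly while keeping the slack in transmissibility, and whether polynomial time is possible on all planar maps.
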